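# A Sum Rule Criterion for Economic Equilibrium Type Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Naniewicz's economic equilibrium type problem in a dual Banach space. It is a system of subdifferential inclusions for a convex supply function and finitely many consumers with convex disutilities and nonlinear budgets. For budgets satisfying continuity, boundary and survival conditions, we obtain a solution from two hypotheses which do not involve the budgets: a subdifferential sum rule, and continuity of a value function at satiation. In this solution every consumer also minimizes expenditure. Both hypotheses are necessary if such solutions are to exist for all these budgets throughout a class of supply functions closed under certain convex perturbations. It follows that Naniewicz's theorem in reflexive spaces needs neither its bound on bundles nor its local compactness and sign hypotheses, and needs interiority at one price only. We also remove two hypotheses from his theorem on the Arrow–Debreu model.

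**Keywords** Economic equilibrium · Subdifferential sum rule · Expenditure function · Satiation · Fixed point · Continuous selection

**Mathematics Subject Classification** 49J40 · 91B50 · 90C46

## 1 Introduction

This paper concerns the system

$$
\left.\begin{aligned}
&\pi_j\in\partial f_j(\alpha_jx), && j=1,\dots,m,\\
&-\sum_{j=1}^m\pi_j\in\partial f_0(x),\\
&\langle x,\pi_j\rangle+\phi_j(x)\ge0,\quad \alpha_j\big(\langle x,\pi_j\rangle+\phi_j(x)\big)=0, && j=1,\dots,m,
\end{aligned}\right\}\tag{P}
$$

in the unknowns $x\in X$, $\pi_j\in Y$ and $\alpha_j\ge0$. Here $Y$ is a real Banach space and $X=Y^*$. The functions $f_0,\dots,f_m:X\to\mathbb R\cup\{+\infty\}$ are proper, convex and weak\* lower semicontinuous, and their conjugates and subgradients are taken in $Y$. We assume $f_0(0)<+\infty$ and call any such $f_0$ a *supply function*. The budgets $\phi_j$ are real functions on $D=\operatorname{Dom}f_0$. One reads $x$ as the price, $-\pi_j$ as the bundle of consumer $j$, and $f_j^*$ as that consumer's disutility.

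Naniewicz [15, Theorem 1] treats a reflexive $X$ with a closed convex cone $\mathcal K\supset D$ whose negative polar $\mathcal K^*$ contains every $\operatorname{Dom}f_j^*$, $j\ge1$. He obtains a solution with $x\ne0$ from the following hypotheses, given with his numbering:

- $(H_1)$ $0\in\operatorname{cl}\operatorname{Dom}f_j^*$, and every ray of $\mathcal K$ meets $\operatorname{Int}\operatorname{Dom}f_j$;
- $(H_2)$ a uniform bound on bundles, expressed through $\langle\partial f_j^*(\tau),\tau\rangle$;
- $(H_3)$ $\phi_j\ge0$ on $\mathcal K$;
- $(H_4)$ $\partial f_j(0)$ is locally compact;
- $(H_5)$ $\phi_j$ is weakly continuous on $\mathcal K$;
- $(H_6)$ $\{y\in\mathcal K:f_0(y)\le\sum_j\phi_j(y)+f_0(0)+\rho\}$ is bounded for some $\rho>0$;
- $(H_7)$ $\partial f_0(0)$ does not meet $-\sum_j\partial f_j(0)$;
- $(H_9)$ $f_j^\infty+\phi_j>0$ on $\mathcal K$.

The recession function $f_j^\infty$ is the support function of $\operatorname{Dom}f_j^*$.

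Our aim is to find the exact conditions on $f_0,\dots,f_m$ behind this theorem. Put

$$
a_j=\inf f_j^*\in[-\infty,+\infty),\qquad L_j(s)=\{\tau\in Y:f_j^*(\tau)\le s\},\qquad \sigma_j^s(y)=\sup_{\tau\in L_j(s)}\langle y,\tau\rangle .
$$

Thus $-\sigma_j^s$ is an expenditure function, and $L_j(a_j)=\partial f_j(0)$ is the possibly empty set of satiation points. Let $I_j=\{s\in\mathbb R:L_j(s)\neq\emptyset\}$ and $I=\prod_jI_j$. For $r\in I$ define

$$
H_r=f_0+\sum_{j=1}^m\sigma_j^{r_j},\qquad \mu(r)=\inf_XH_r .
$$

Set $\mu(r)=-\infty$ if some $L_j(r_j)$ is empty. We write $(s,r_{-k})$ for $r$ with its $k$th coordinate replaced by $s$. A pair $(x,r)\in X\times I$ is *regular* if for each $j$ either $r_j=a_j$ or $\sigma_j^{r_j}(x)<f_j^\infty(x)$. Our two conditions are:

- $(N)$ $\lim_{s\downarrow a_k}\mu(s,r_{-k})=\mu(a_k,r_{-k})$ for all $r\in I$ and all $k$.
- $(S)$ If $(x,r)$ is regular and $0\in\partial H_r(x)$, then

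$$
0\in\partial f_0(x)+\sum_{j=1}^m\partial\sigma_j^{r_j}(x).\tag{1}
$$

Let $B_R$ be the closed ball of radius $R$ about $0$ in $X$. Budgets are *admissible for $f_0$* if the following hold for some $R>0$ and $b\in\mathbb R$:

- $(B_1)$ If a bounded net $y_\nu$ in $D$ converges weak\* to $y\in D$ and $f_0(y_\nu)\to f_0(y)$, then $\phi_j(y_\nu)\to\phi_j(y)$ for all $j$.
- $(B_2)$ The function $f_0-\sum_j\phi_j$ is bounded below on $D\cap B_R$, and exceeds $f_0(0)$ at every $y\in D$ with $\|y\|=R$.
- $(B_3)$ $\sigma_j^b+\phi_j>0$ on $D\cap B_R$ for all $j$.

In the setting of [15] these follow from $(H_5)$, $(H_6)$ and $(H_9)$.

A solution of (P) is *strong* if, for every $j$, the inequality $f_j^*(\tau)\le f_j^*(\pi_j)$ implies $\langle x,\tau\rangle\le\langle x,\pi_j\rangle$. This says that no equally good bundle is cheaper. It is automatic for a consumer with $\alpha_j>0$. In particular, all solutions are strong when no consumer has a satiation point.

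**Theorem 1** *If $(N)$ and $(S)$ hold, then* (P) *has a strong solution for all admissible budgets. Under $(H_7)$ every solution has $x\ne0$.*

For the converse, call a class $\mathcal F$ of supply functions *stable* if together with $f_0$ it contains

$$
f_0+\langle\cdot,\omega\rangle+\delta\|\cdot-z\|^2\quad(\omega\in Y,\ z\in X,\ \delta\ge0)\qquad\text{and}\qquad f_0+\sigma_j^s\quad(1\le j\le m,\ s\in I_j).
$$

The supply functions with domain in $\mathcal K$, over which the theorem of [15] ranges, form a stable class. If $\operatorname{Dom}f_j^*\subset\mathcal K^*$ for $j\ge1$, so do those with a prescribed domain $D\subset\mathcal K$. Requiring $(S)$ throughout a stable class amounts to requiring the sum rule $\partial H_r(x)=\partial f_0(x)+\sum_j\partial\sigma_j^{r_j}(x)$ at regular pairs. We call $f_0$ *supercoercive* if $f_0(y)/\|y\|\to+\infty$ as $\|y\|\to\infty$.

**Theorem 2** *Fix $f_1,\dots,f_m$.*

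(a) *Let $\mathcal F$ be stable. Problem* (P) *has a strong solution for every $f_0\in\mathcal F$ and all budgets admissible for $f_0$ if and only if $(N)$ and $(S)$ hold for every $f_0\in\mathcal F$.*

(b) *Let a single $f_0$ be supercoercive, be strictly convex on $D$, and satisfy $(N)$. Then* (P) *has a strong solution for all admissible budgets if and only if $(S)$ holds. The same is true with the budgets restricted to the weak\* continuous admissible ones.*

We record two consequences.

**Corollary 1** *Let $X$ be reflexive and let $\mathcal K\supset D$ be a closed convex cone. Assume $(H_5)$, $(H_6)$, $(H_9)$ and*

$$
\beta_jy_0\in\operatorname{Int}\operatorname{Dom}f_j\quad(j=1,\dots,m)\quad\text{for some }y_0\in D\text{ and }\beta_j\ge0.\tag{2}
$$

*Then* (P) *has a strong solution, and $x\ne0$ under $(H_7)$.*

This contains [15, Theorem 1]. Indeed, the conclusion of that theorem presupposes $D\ne\{0\}$, and then $(H_1)$ gives (2) and $(H_6)$ gives $f_0(0)<+\infty$. Hypotheses $(H_2)$, $(H_3)$, $(H_4)$, the first half of $(H_1)$ and the inclusions $\operatorname{Dom}f_j^*\subset\mathcal K^*$ have been dropped. The second half of $(H_1)$ is used on one ray only.

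**Corollary 2** *Let $\mathcal F$ be stable. Suppose that, for each $k$, the problem with consumer $k$ alone has a strong solution for every $f_0\in\mathcal F$ and every admissible budget. Then so does the problem with all $m$ consumers.*

Our application is to the variational Arrow–Debreu model of [14, 15].

**Theorem 3** *Let $X$ be reflexive and let $\mathcal K$ be a closed convex cone whose negative polar $\mathcal K^*$ is normal. Let $\phi_j:\mathcal K\to\mathbb R_+$ be convex, lower semicontinuous and positively homogeneous, and put $p=\sum_j\phi_j+\operatorname{ind}_{\mathcal K}$. Assume:*

- *$p\ge\gamma\|\cdot\|$ for some $\gamma>0$, and $\partial p(0)\cap(-\mathcal K^*)$ is bounded;*
- *$0\in\operatorname{cl}\operatorname{Dom}f_j^*\subset\mathcal K^*$ and $0\notin\partial f_j(0)$ for $j=1,\dots,m$;*
- *$f_j^\infty+\phi_j>0$ on $\mathcal K\setminus\{0\}$ for $j=1,\dots,m$.*

*Then for some $t\in(0,1]$ problem* (P) *with $f_0=tp$ has a strong solution with $\|x\|=1$.*

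Theorem 2 of [15] assumes in addition $(H_4)$ and that $\partial p(0)$ does not meet $-\sum_j\partial f_j(0)$. We do not treat the multiobjective problem of [15].

Several lines of earlier work are close to ours. In finite dimensions, Gale and Mas-Colell [5] allow nonlinear incomes, and Jofré, Rockafellar and Wets [7] use variational inequalities. Tao, Xing and Zheng [20, Theorem 13] prove existence with convex production costs, for constant budgets and finitely many goods. For infinite dimensional economies with linear incomes see [3, 10, 12, 16]. Those theorems admit more general preferences than ours, and we do not claim to contain them.

Taking utility levels or welfare weights as fixed point variables is the method of Negishi, Arrow and Hahn, Magill and Mas-Colell [17, 1, 9, 10]. It normally rests on closedness of the attainable utility set. Proposition 3 and Example 1 show that, for supercoercive $f_0$, conditions $(N)$ and $(S)$ are together strictly weaker than the corresponding closedness hypothesis. Minimization over prices at fixed utility levels appears in Luenberger's duality theory [8]. The cheapest bundle requirement is taken from Mas-Colell [11], and $(B_1)$ uses the attentive convergence of variational analysis.

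The closest precedent for Theorem 2 known to us is the equilibrium existence duality of Baldwin, Edhan, Jagadeesan, Klemperer and Teytelboym [2]. For finitely many indivisible goods and money, they show that equilibria exist for all endowments exactly when they exist in all Hicksian economies. Condition $(S)$ is a Hicksian condition of this kind. Their obstruction is nonconvexity, while ours are nonattainment and satiation.

## 2 Preliminaries

Topological terms on $X$ refer to the weak\* topology unless the norm is mentioned; $\operatorname{Int}$ is the norm interior. The space $X$ is completely regular and $\sigma$-compact, hence paracompact. We use four published results.

- **Fan–Glicksberg** [4, 6]. A correspondence of a nonempty compact convex subset of a Hausdorff locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.
- **Michael** [13]. A lower semicontinuous correspondence from a paracompact space to $\mathbb R^n$, with nonempty closed convex values, has a continuous selection.
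- **Fenchel–Rockafellar** [18]. Let $h_0,\dots,h_n$ be proper convex functions on a Banach space, with $h_1,\dots,h_n$ finite and norm continuous at a common point of $\operatorname{Dom}h_0$. Then $-\inf\sum h_i=\inf\{\sum h_i^*(\xi_i):\sum\xi_i=0\}$.
- **Rockafellar** [19]. If $h_1,h_2$ are proper, convex and lower semicontinuous on a Banach space and $\partial h_1\subset\partial h_2$, then they differ by a constant.

For use in Section 6 we also admit the level $+\infty$, with $L_j(+\infty)=\operatorname{cl}\operatorname{Dom}f_j^*$ and $\sigma_j^{+\infty}=f_j^\infty$. The definitions of $H_r$ and $\mu$ extend accordingly. Note that $H_r(0)=f_0(0)$ and

$$
\partial\sigma_j^s(x)=\{\pi\in L_j(s):\langle x,\pi\rangle=\sigma_j^s(x)\}.\tag{3}
$$

**Lemma 1** *For each $j\ge1$ the following hold.*

(a) *The function $(y,s)\mapsto\sigma_j^s(y)$ is lower semicontinuous on $X\times(I_j\cup\{+\infty\})$.*

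(b) *For fixed $y$, the function $s\mapsto\sigma_j^s(y)$ is nondecreasing and concave on $I_j$. On $(a_j,+\infty)$ it is either finite throughout or identically $+\infty$. It is upper semicontinuous on $(a_j,+\infty]$.*

(c) *If $a_j<s<+\infty$, $\sigma_j^s(x)<f_j^\infty(x)$ and $\pi\in\partial\sigma_j^s(x)$, then $\pi\in\partial f_j(\alpha x)$ for some $\alpha>0$.*

(d) *If $(x,(\pi_i),(\alpha_i))$ solves* (P), *$s\in I_j$ and $\sigma_j^s(x)+\phi_j(x)\ge0$, then $\pi_j\in L_j(s)$.*

*Proof* (a) For $s>a_j$, convexity of $f_j^*$ gives $\sigma_j^s(y)=\sup\{\langle y,\tau\rangle:f_j^*(\tau)<s\}$. Also, $L_j(a_j)$ lies in every nonempty level set. So whenever $\lambda<\sigma_j^s(y)$, some $\tau$ with $\langle y,\tau\rangle>\lambda$ belongs to $L_j(s')$ for all $s'\in I_j\cup\{+\infty\}$ near $s$. This proves (a).

(b) Concavity follows from $\lambda L_j(s)+(1-\lambda)L_j(s')\subset L_j(\lambda s+(1-\lambda)s')$. The values exceed $-\infty$, so one infinite value makes the function infinite on the whole open interval. Otherwise it is continuous there. At $+\infty$, upper semicontinuity follows from monotonicity.

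(c) By (b), the function $s'\mapsto\sigma_j^{s'}(x)$ has a supergradient $t\ge0$ at $s$. If $t=0$, then $f_j^\infty(x)\le\sigma_j^s(x)$, so $t>0$. For $\tau\in\operatorname{Dom}f_j^*$, the choice $s'=f_j^*(\tau)$ gives

$$
\langle x,\tau\rangle\le\sigma_j^s(x)+t\big(f_j^*(\tau)-s\big)\le\langle x,\pi\rangle+t\big(f_j^*(\tau)-f_j^*(\pi)\big).
$$

Hence $x/t\in\partial f_j^*(\pi)$, and we take $\alpha=1/t$.

(d) Given $\varepsilon>0$, choose $\tau\in L_j(s)$ with $\langle x,\tau\rangle+\phi_j(x)>-\varepsilon$. Then

$$
f_j^*(\pi_j)\le f_j^*(\tau)+\alpha_j\langle x,\pi_j-\tau\rangle=f_j^*(\tau)-\alpha_j\big(\phi_j(x)+\langle x,\tau\rangle\big)\le s+\alpha_j\varepsilon .
$$

Let $\varepsilon\to0$. □

**Lemma 2** *Suppose finitely many real nets satisfy $\liminf_\nu t_i^\nu\ge t_i\in\mathbb R$ and $\limsup_\nu\sum_it_i^\nu\le\sum_it_i$. Then $t_i^\nu\to t_i$ for every $i$.*

*Proof* We have $\limsup t_i^\nu\le\limsup\sum_lt_l^\nu-\sum_{l\ne i}\liminf t_l^\nu\le t_i$. □

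## 3 Existence Results

Fix admissible budgets, with constants $R$ and $b$. After increasing $b$ we may assume $b>a_j$ for all $j$. In this section we also allow $b=+\infty$ in $(B_3)$. In that case $(N)$ is required for vectors $r$ with coordinates in $I_j\cup\{+\infty\}$.

The first step finds a price and disutility levels. It uses neither $(N)$ nor $(S)$.

**Proposition 1** *Let $a_j<c_j<b$ and $T=\prod_j[c_j,b]$. There are $r\in T$ and $x\in D\cap B_R$ such that $x$ minimizes $H_r$ on $X$ and, for every $j$,*

$$
\sigma_j^{r_j}(x)+\phi_j(x)\ge0,\quad\text{with equality if }r_j>c_j.\tag{4}
$$

*Proof* The function $\mu_R(r)=\min_{B_R}H_r$ is finite on $T$. By Lemma 1(b) it is an infimum of upper semicontinuous functions, hence upper semicontinuous. By Lemma 1(a) the set

$$
\mathcal G=\{(y,r)\in B_R\times T:H_r(y)\le\mu_R(r)\}
$$

is therefore compact. Its sections $M(r)=\{y:(y,r)\in\mathcal G\}$ are nonempty and convex.

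Let $(y^\nu,r^\nu)\to(y,r)$ in $\mathcal G$. Then $\limsup H_{r^\nu}(y^\nu)\le\mu_R(r)=H_r(y)$. Lemmas 1(a) and 2 give

$$
f_0(y^\nu)\to f_0(y),\qquad\sigma_j^{r_j^\nu}(y^\nu)\to\sigma_j^{r_j}(y).
$$

By $(B_1)$, each function $z_j(y,r)=\sigma_j^{r_j}(y)+\phi_j(y)$ is continuous on $\mathcal G$. Extend it continuously to $B_R\times T$ by Tietze's theorem.

Identify each $[c_j,b]$ with $[0,1]$ by an increasing homeomorphism, and let $P$ be the projection of $\mathbb R$ onto $[0,1]$. The Fan–Glicksberg theorem applies to

$$
(y,r)\mapsto M(r)\times\big\{\big(P(r_j-z_j(y,r))\big)_{j=1}^m\big\}.
$$

A fixed point $(x,r)$ lies in $\mathcal G$. In the original coordinates, $z_j(x,r)>0$ forces $r_j=c_j$, and $z_j(x,r)<0$ forces $r_j=b$. The latter case contradicts $(B_3)$. This proves (4).

It follows that $f_0(x)-\sum_j\phi_j(x)\le H_r(x)\le f_0(0)$. Hence $\|x\|<R$ by $(B_2)$, and by convexity $x$ minimizes $H_r$ on $X$. □

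**Proposition 2** *Under $(N)$, the function $\mu$ is upper semicontinuous on the compact set $\prod_j[a_j,b]\subset[-\infty,+\infty]^m$.*

*Proof* Let $\mu(r)<\lambda$. Since $\mu$ is nondecreasing, it suffices to increase strictly every coordinate other than $+\infty$ while keeping $\mu<\lambda$.

If all $L_j(r_j)$ are nonempty, do this one coordinate at a time. When $r_j=a_j$, use $(N)$. When $r_j>a_j$, use Lemma 1(b) at a point $y$ with $H_r(y)<\lambda$.

If some $L_k(r_k)$ is empty, then $r_k=a_k$. First move the other coordinates below $+\infty$ to arbitrary larger real values. Then use $(N)$, whose right side is $-\infty$. □

*Proof of Theorem 1* Take $c_j^n\downarrow a_j$, and let $(x^n,r^n)$ be given by Proposition 1. A subnet $(x^\nu,r^\nu)$ converges to some $(x,r)\in B_R\times\prod_j[a_j,b]$. By (4) and $(B_2)$ the numbers

$$
\mu(r^\nu)=H_{r^\nu}(x^\nu)\ge f_0(x^\nu)-\sum_j\phi_j(x^\nu)
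$$

are bounded below. Proposition 2 gives $\mu(r)>-\infty$, so all $L_j(r_j)$ are nonempty. Consequently

$$
H_r(x)\le\liminf H_{r^\nu}(x^\nu)\le\limsup\mu(r^\nu)\le\mu(r)\le f_0(0).
$$

Thus $x\in D$ minimizes $H_r$, and by Lemma 2 each summand of $H_{r^\nu}(x^\nu)$ converges to the corresponding summand of $H_r(x)$. Using $(B_1)$ we pass to the limit in (4):

$$
\sigma_j^{r_j}(x)+\phi_j(x)\ge0,\quad\text{with equality if }r_j>a_j.\tag{5}
$$

If $r_j>a_j$, then $(B_3)$ gives $\sigma_j^{r_j}(x)=-\phi_j(x)<\sigma_j^b(x)\le f_j^\infty(x)$. In particular $r_j<b$. So $r\in I$ and $(x,r)$ is regular.

By $(S)$ there are $\pi_j\in\partial\sigma_j^{r_j}(x)$ with $-\sum_j\pi_j\in\partial f_0(x)$. If $r_j=a_j$, then $\pi_j\in\partial f_j(0)$ and we put $\alpha_j=0$. Otherwise we take $\alpha_j$ from Lemma 1(c). By (3) and (5) this is a strong solution. Finally, a solution with $x=0$ would violate $(H_7)$. □

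## 4 Economic Equilibrium Type Problem

We now give ways of verifying $(N)$ and $(S)$. For $c\in\mathbb R$ consider the set of allocations

$$
A(c,r)=\Big\{(\tau_j)\in\prod_jL_j(r_j):f_0^*\Big(-\sum_j\tau_j\Big)\le c\Big\}.
$$

Mas-Colell's closedness hypothesis [10] takes the following form here.

- $(C)$ Let $c^n\to c\in\mathbb R$ and $r^n\to r$ be nonincreasing sequences, with $r^n\in I$ and $r_j\ge-\infty$. If all $A(c^n,r^n)$ are nonempty, so is $A(c,r)$.

Since $A(c,r)=\bigcap_nA(c^n,r^n)$, condition $(C)$ holds whenever these sets are weakly compact.

**Proposition 3** *Conditions $(N)$ and $(S)$ hold in each of the following cases:*

(i) *$f_0$ is supercoercive and $(C)$ holds;*

(ii) *$X$ is reflexive and* (2) *holds.*

*In case* (i), *if $(C)$ holds with the level $+\infty$ allowed, so does $(N)$.*

*Proof* We first show that in both cases $(C)$ holds and, whenever all $L_j(r_j)$ are nonempty,

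$$
-\mu(r)=\inf\{c:A(c,r)\neq\emptyset\}.\tag{6}
$$

In case (i), $f_0^*$ is finite and norm continuous. The Fenchel–Rockafellar formula on $Y$, applied to $f_0^*(-\,\cdot)$ and the indicator of $\sum_jL_j(r_j)$, gives (6). Infinite levels are allowed in this argument.

In case (ii) let $r\in I$. We may assume $\beta_j>0$. Since $\sigma_j^{r_j}(y)\le(f_j(\beta_jy)+r_j)/\beta_j$, there are $M,\eta>0$ such that $\sigma_j^{r_j}(y)\le M$ for $\|y-y_0\|\le\eta$. So these functions are norm continuous at $y_0$, and the Fenchel–Rockafellar formula on $X$ gives (6). For $(\tau_j)\in A(c,r)$ we have

$$
\langle y_0,\tau_j\rangle+\eta\|\tau_j\|\le M,\qquad-\sum_j\langle y_0,\tau_j\rangle\le f_0(y_0)+c.
$$

Adding these inequalities bounds $\sum_j\|\tau_j\|$. The closed convex set $A(c,r)$ is thus weakly compact, and $(C)$ follows.

To prove $(N)$, put $\ell=\lim_{s\downarrow a_k}\mu(s,r_{-k})\ge\mu(a_k,r_{-k})$. We may assume $\ell>-\infty$. By (6), $A(-\ell+1/n,(s,r_{-k}))\ne\emptyset$ for all $n$ and all $s>a_k$. By $(C)$, $A(-\ell,(a_k,r_{-k}))\neq\emptyset$. Now (6) gives $\mu(a_k,r_{-k})\ge\ell$.

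To prove $(S)$, let $x$ minimize $H_r$. By (6) and $(C)$ there is $(\pi_j)\in A(-\mu(r),r)$. With $\pi=\sum_j\pi_j$,

$$
\big[f_0(x)+f_0^*(-\pi)+\langle x,\pi\rangle\big]+\sum_j\big[\sigma_j^{r_j}(x)-\langle x,\pi_j\rangle\big]\le0 .
$$

Every bracket is nonnegative, so all vanish. This is (1). □

*Proof of Corollary 1* By Theorem 1 and Proposition 3(ii), only admissibility has to be checked. Clearly $(H_5)$ gives $(B_1)$. Choose $R$ larger than a bound for the set in $(H_6)$. On the compact set $\mathcal K\cap B_R$ the function $f_0-\sum_j\phi_j$ is lower semicontinuous, hence bounded below. This gives $(B_2)$. The relatively open sets $\{\sigma_j^s+\phi_j>0\}$ increase with $s\in I_j$ and cover $\mathcal K\cap B_R$ by $(H_9)$. One of them is the whole set, which gives $(B_3)$. □

**Example 1** Conditions $(N)$ and $(S)$ do not imply $(C)$. Take $X=\mathbb R^2$, $m=1$, $f_0(y)=y_1^2/2$ on $D=\mathbb R_+\times\{0\}$, and

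$$
f_1^*(-q)=-\min\{q_1,\ 2q_1-(1+q_2)^{-1}\}\quad(q\in\mathbb R_+^2),
$$

with the value $+\infty$ elsewhere. Writing $s^-=\max\{-s,0\}$, we have $\sigma_1^s(y)=-s^-y_1$ on $D$. Thus $a_1=-\infty$ and $\mu(s)=-(s^-)^2/2$, so $(N)$ holds. The minimizer $(s^-,0)$ gives a regular pair only when $s<0$, and then $\pi_1=-(|s|,1/|s|)$ verifies (1). However, $A(0,s)\ne\emptyset$ for $s>0$, while $A(0,0)=\emptyset$.

**Remark 1** Let $X$ be uniformly convex and $f_0=g+\|\cdot\|^2$, where $g$ is any supply function. By Lemma 2, a net as in $(B_1)$ satisfies $\|y_\nu\|\to\|y\|$, and hence converges in norm. So all norm continuous budgets satisfy $(B_1)$, whether or not they satisfy $(H_5)$. For general $f_0$, even Lipschitz continuity cannot replace $(B_1)$, as the next example shows.

**Example 2** Let $X=\ell^2$, with coordinates indexed from $0$. Let $m=1$ and $d=(2^{-n})_{n\ge0}$. Put

$$
f_0(y)=\sum_{n\ge1}(2^{-n}+4^{-n})y_n\quad\text{on}\quad D=\Big\{y\ge0:\sum_{n\ge1}y_n\le y_0\le1\Big\},
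$$

$$
f_1(y)=2\max\{0,1-\langle y,d\rangle\},\qquad\phi_1(y)=\max\{\tfrac12,\ 2-2\|(y_n)_{n\ge1}\|\}.
$$

Then (2), $(B_2)$ and $(B_3)$ hold. A solution would have $\pi_1=-td$ with $0\le t\le2$, and $x$ would minimize

$$
-ty_0+\sum_{n\ge1}\big(4^{-n}-(t-1)2^{-n}\big)y_n
$$

on $D$. If $t\le1$, then $x_n=0$ for $n\ge1$, so $t\langle x,d\rangle\le1<\phi_1(x)$. This forces $\alpha_1=0$ and hence $t=2$, a contradiction. If $t>1$, the coefficients in the sum have a negative minimum, attained at no more than two indices. Then $x_0=1$ and $\|(x_n)_{n\ge1}\|\ge1/\sqrt2$. Therefore $\phi_1(x)<1<t\langle x,d\rangle$, which violates the budget constraint.

## 5 Necessity of the Conditions

We begin by constructing weak\* continuous budgets which detect a failure of (1).

**Proposition 4** *Let $f_0$ be supercoercive, let $(x,r)$ be regular, and let $x$ be the only minimizer of $H_r$. There are admissible budgets, weak\* continuous on $X$, for which the existence of a strong solution of* (P) *implies* (1).

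*Proof* Put $J=\{j:r_j>a_j\}$ and fix a real $b>\max_jr_j$. For $j\in J$ we have

$$
\sigma_j^{r_j}(x)<\sigma_j^b(x).\tag{7}
$$

Otherwise the concave nondecreasing function $s\mapsto\sigma_j^s(x)$ would be constant on $[r_j,+\infty)$, contrary to regularity. The lower semicontinuous functions

$$
q_0=f_0+\sum_{j\notin J}\sigma_j^{r_j}-\mu(r),\qquad q_j=\sigma_j^{r_j}\quad(j\in J)
$$

have a nonnegative sum, which vanishes only at $x$. We claim that there are continuous real functions $\psi_i$ on $X$, $i\in\{0\}\cup J$, with

$$
\sum_i\psi_i=0,\qquad\psi_i\le q_i,\qquad\psi_j<\sigma_j^b\quad(j\in J).\tag{8}
$$

The correspondence $\Psi(y)=\{\beta:\sum_i\beta_i=0,\ \beta_i\le q_i(y)\}$ has nonempty closed convex values. To see that it is lower semicontinuous, let $\beta\in\Psi(y)$ and $\varepsilon>0$. For $y'$ near $y$ we have $q_i(y')>\beta_i-\varepsilon$ for all $i$. Since $\sum_iq_i(y')\ge0$, the numbers $\beta_i-\varepsilon$ can be increased, without exceeding $q_i(y')$, until their sum is zero. This gives a point of $\Psi(y')$ within $(m+1)\varepsilon$ of $\beta$ in each coordinate.

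By Michael's theorem $\Psi$ has a continuous selection, and by (7) it satisfies (8) near $x$. Near any $y\ne x$, (8) is satisfied by a constant vector $\beta$ with $\sum_i\beta_i=0$ and $\beta_i<q_i(y)$. Convex combinations preserve (8), so a locally finite partition of unity proves the claim.

Choose $\tau_j\in L_j(r_j)$ and define

$$
\phi_j=\min\{-\psi_j,\ 1-\langle\cdot,\tau_j\rangle\}\quad(j\in J),\qquad\phi_j=1-\langle\cdot,\tau_j\rangle\quad(j\notin J).
$$

Then $\sigma_j^{r_j}+\phi_j\ge0$ and $\sigma_j^b+\phi_j>0$ for all $j$, and $\sum_{j\in J}\phi_j\le q_0$. The budgets have affine majorants, so supercoercivity gives $(B_2)$. They are therefore admissible.

Let $(y,(\pi_j),(\alpha_j))$ be a strong solution and put $\pi=\sum_j\pi_j$. Lemma 1(d) gives $\pi_j\in L_j(r_j)$. For $j\notin J$ we have $\langle y,\pi_j\rangle=\sigma_j^{r_j}(y)$, because the solution is strong. For $j\in J$ we have $\langle y,\pi_j\rangle\ge-\phi_j(y)$. Since $y$ minimizes $f_0+\langle\cdot,\pi\rangle$,

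$$
\mu(r)\le\mu(r)+q_0(y)-\sum_{j\in J}\phi_j(y)\le f_0(y)+\langle y,\pi\rangle\le f_0(x)+\langle x,\pi\rangle\le H_r(x)=\mu(r).
$$

Equality holds throughout. Hence $-\pi\in\partial f_0(x)$ and $\langle x,\pi_j\rangle=\sigma_j^{r_j}(x)$ for all $j$, which is (1). □

**Remark 2** In the setting of [15], these budgets satisfy $(H_3)$, $(H_5)$, $(H_6)$ and $(H_9)$. So the necessity of $(S)$ does not come from our having enlarged the class of budgets.

**Proposition 5** *Let $\mathcal F$ be stable, and suppose $(N)$ fails for some $f_0\in\mathcal F$. Then* (P) *has no strong solution for some $\tilde f_0\in\mathcal F$ and some budgets admissible for $\tilde f_0$.*

*Proof* Let $(N)$ fail at $r$ and $k$. Put $a=a_k$ and $\Sigma=\sum_{j\ne k}\sigma_j^{r_j}$. The number $\ell=\inf_{s>a}\mu(s,r_{-k})$ is real and exceeds $\mu(a,r_{-k})$.

*Case 1: $L_k(a)=\emptyset$.* Choose $\tau_j\in L_j(r_j)$ and put

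$$
\tilde f_0=f_0+\Sigma+\|\cdot\|^2,\qquad\phi_k=f_0+\Sigma-\ell+1,\qquad\phi_j=1-\langle\cdot,\tau_j\rangle\quad(j\ne k).
$$

Lemma 2 gives $(B_1)$. On $\operatorname{Dom}\tilde f_0$ the function $\tilde f_0-\sum_j\phi_j$ is $\|\cdot\|^2$ plus a continuous affine function, which gives $(B_2)$. Moreover $\sigma_k^s+\phi_k\ge1$ for every $s>a$, and $\sigma_j^{r_j}+\phi_j\ge1$ for $j\ne k$. This gives $(B_3)$. By Lemma 1(d), a solution would have $\pi_k\in\bigcap_{s>a}L_k(s)=\emptyset$.

*Case 2: there is $\bar\tau\in L_k(a)$.* Put $F=f_0+2\Sigma$ and $G_s=F+\sigma_k^s$ for $s\ge a$. One copy of $\Sigma$ will become part of the new supply function. Let $\bar G$ be the lower semicontinuous hull of the convex function $\inf_{s>a}G_s$. Then $\bar G\ge G_a$ and $\bar G(0)=G_a(0)=f_0(0)$. Also $\bar G\ge\ell+\Sigma$, whereas $G_a(y)<\ell+\Sigma(y)$ for some $y$. So $\bar G$ and $G_a$ do not differ by a constant.

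Rockafellar's theorem, applied to their conjugates on $Y$, gives $z\in X$ and $\omega\in\partial G_a(z)\setminus\partial\bar G(z)$. We subtract $\langle\cdot,\omega\rangle$ from $f_0$, which keeps it in $\mathcal F$. We may thus assume that $z$ minimizes $G_a$ but does not minimize $\bar G$.

Choose a real $\lambda$ with $\inf\bar G<\lambda<\bar G(z)$. There are a real $b>a$, a point $y_1$ and $\delta>0$ such that, with $g=\delta\|\cdot-z\|^2$,

$$
\kappa:=G_b(y_1)+g(y_1)<\lambda .
$$

Since $G_b(z)\ge\bar G(z)>\lambda$, there is $\tau\in L_k(b)$ with $F(z)+\langle z,\tau\rangle>\lambda$. By complete regularity there is a continuous $\theta:X\to[0,1]$ which equals $1$ near $z$ and vanishes on $\{\bar G\le\lambda\}$. Choose $\eta>0$ so that

$$
\theta(y)=1\quad\text{and}\quad F(y)+\langle y,\tau\rangle>\lambda\qquad\text{whenever }\|y-z\|\le\eta.\tag{9}
$$

Take $\varepsilon>0$ with $m\varepsilon<\min\{\lambda-\kappa,\delta\eta^2\}$. Define $\tilde f_0=f_0+\Sigma+g\in\mathcal F$ and

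$$
\phi_j=\varepsilon-\sigma_j^{r_j}\quad(j\ne k),\qquad\phi_k(y)=\varepsilon-\big\langle y,\ \theta(y)\tau+(1-\theta(y))\bar\tau\big\rangle .
$$

For $j\ne k$, the function $\sigma_j^{r_j}$ is a summand of $\tilde f_0$. So these budgets are finite on $\operatorname{Dom}\tilde f_0$, and Lemma 2 gives $(B_1)$. They are bounded above by a multiple of $1+\|y\|$ and $\tilde f_0$ is supercoercive, which gives $(B_2)$. Finally $\sigma_j^{r_j}+\phi_j=\varepsilon$ and $\sigma_k^b+\phi_k\ge\varepsilon$, which gives $(B_3)$.

Suppose $(x,(\pi_j),(\alpha_j))$ is a strong solution, and put $s=f_k^*(\pi_k)$. By Lemma 1(d), $s\le b$ and $\pi_j\in L_j(r_j)$ for $j\ne k$. Hence $\tilde f_0+\langle\cdot,\sum_j\pi_j\rangle\le G_s+g$ on $X$. The left side is minimized at $x$. At that point the two sides differ by at most $(m-1)\varepsilon$, because $\langle x,\pi_k\rangle=\sigma_k^s(x)$ and $\langle x,\pi_j\rangle\ge\sigma_j^{r_j}(x)-\varepsilon$ for $j\neq k$. Therefore

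$$
G_s(x)+g(x)\le\inf(G_s+g)+(m-1)\varepsilon\le\kappa+(m-1)\varepsilon<\lambda-\varepsilon.\tag{10}
$$

If $s>a$, then $\bar G(x)<\lambda$, so $\theta(x)=0$. Thus $\sigma_k^a(x)+\phi_k(x)\ge\varepsilon$, and Lemma 1(d) gives $s\le a$, a contradiction.

If $s=a$, then $\inf(G_a+g)=G_a(z)\le G_a(x)$. By (10), $g(x)\le(m-1)\varepsilon$, so (9) applies to $x$. The budget constraint of consumer $k$ now reads $\sigma_k^a(x)\ge\langle x,\tau\rangle-\varepsilon$. Hence $G_a(x)>\lambda-\varepsilon$, contrary to (10). □

*Proof of Theorem 2* Sufficiency in both parts is Theorem 1.

In (a), the necessity of $(N)$ is Proposition 5. For $(S)$, let $f_0\in\mathcal F$, let $(x,r)$ be regular, and let $x$ minimize $H_r$. The function $f_0+\|\cdot-x\|^2$ belongs to $\mathcal F$, satisfies the assumptions of Proposition 4, and has the same subdifferential at $x$ as $f_0$. This gives (1).

In (b), every $H_r$ has at most one minimizer, so Proposition 4 applies to $f_0$ itself. □

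*Proof of Corollary 2* By Theorem 2(a), each consumer alone satisfies $(N)$ and $(S)$ with every member of $\mathcal F$. Let $f_0\in\mathcal F$. Condition $(N)$ for the full system, at $r$ and $k$, is condition $(N)$ for consumer $k$ with the supply function $f_0+\sum_{j\ne k}\sigma_j^{r_j}\in\mathcal F$.

Now let $(x,r)$ be regular, with $x$ minimizing $H_r$. Condition $(S)$ for consumer $m$ gives $\pi_m\in\partial\sigma_m^{r_m}(x)$ such that $x$ minimizes $f_0+\langle\cdot,\pi_m\rangle+\sum_{j<m}\sigma_j^{r_j}$. Since $f_0+\langle\cdot,\pi_m\rangle\in\mathcal F$, this step can be repeated for $m-1,\dots,1$, and (1) results. Theorem 1 completes the proof. □

## 6 Economic Equilibrium Problem

In [15] the homogeneous function $p$ is approximated by $p^{1+\varepsilon}$, and $\varepsilon$ is sent to zero. We keep the idea of raising $p$ to a power, but the single exponent $2$ suffices.

*Proof of Theorem 3* Normality of $\mathcal K^*$ and boundedness of $\partial p(0)\cap(-\mathcal K^*)$ give $C>0$ such that, for $\tau_j\in\mathcal K^*$ and $t>0$,

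$$
-\sum_j\langle y,\tau_j\rangle\le tp(y)\ \ \forall y\in\mathcal K\quad\Longrightarrow\quad\max_j\|\tau_j\|\le Ct.\tag{11}
$$

Letting $t\downarrow0$ extends this to $t=0$.

Take the supercoercive supply function $f_0=p^2/2$. If $f_0^*(\xi)\le c$, then testing on $\{p=1\}$ gives $\langle\cdot,\xi\rangle\le(|c|+\frac12)p$. By (11), every set $A(c,r)$ is weakly compact, also when some levels are $+\infty$. Proposition 3(i) gives $(S)$, and gives $(N)$ with infinite levels allowed.

For each $j$ choose $\bar\tau_j$ with $\|\bar\tau_j\|\le\gamma/m$ and $f_j^*(\bar\tau_j)<f_j^*(0)$. If $f_j^*(0)=+\infty$, this is possible because $0\in\operatorname{cl}\operatorname{Dom}f_j^*$. Otherwise it follows from convexity, since $0$ does not minimize $f_j^*$. By lower semicontinuity there is $\delta>0$ such that

$$
\|\tau\|\le C\delta\quad\Longrightarrow\quad f_j^*(\tau)>f_j^*(\bar\tau_j)\qquad(j=1,\dots,m).\tag{12}
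$$

Consider the budgets $\tilde\phi_j=\phi_j+\max\{0,\delta-p\}$. Convergence of $f_0$ along a net implies convergence of $p$, so Lemma 2 gives $(B_1)$. The estimate $f_0-\sum_j\tilde\phi_j\ge p^2/2-p-m\delta$ gives $(B_2)$. Since $\tilde\phi_j(0)=\delta$, condition $(B_3)$ holds with $b=+\infty$. Section 3 therefore provides a strong solution $(x,(\pi_j),(\alpha_j))$ for these data.

Put $t=p(x)$ and $\xi=-\sum_j\pi_j\in\partial f_0(x)$. For $y\in\mathcal K$ and $0<\lambda\le1$, convexity of $p$ gives

$$
\lambda\langle y-x,\xi\rangle\le\tfrac12\big(t+\lambda(p(y)-t)\big)^2-\tfrac12t^2 .
$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$, we obtain

$$
\langle y-x,\xi\rangle\le t\big(p(y)-p(x)\big)\qquad(y\in\mathcal K).\tag{13}
$$

The choices $y=0$ and $y=2x$ show that $\langle x,\xi\rangle=t^2$. Hence $\langle y,\xi\rangle\le tp(y)$ on $\mathcal K$, and (11) gives $\|\pi_j\|\le Ct$ for all $j$.

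Some index $j$ has $\phi_j(x)\ge t/m\ge\gamma\|x\|/m$. For this index $\langle x,\bar\tau_j\rangle+\tilde\phi_j(x)\ge0$, so Lemma 1(d) gives $f_j^*(\pi_j)\le f_j^*(\bar\tau_j)$. By (12), $t>\delta$. Thus $x\ne0$, and the modified budgets agree with the original ones at $x$. Adding the budget constraints yields $t^2\le t$, so $t\in(0,1]$.

By (13), $\xi\in t\,\partial p(x)$. Finally, replace $x$ by $x/\|x\|$ and $\alpha_j$ by $\alpha_j\|x\|$. By positive homogeneity this is the required strong solution. □
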